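\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{geometry}
\usepackage[colorlinks,citecolor=red]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\pmin}{p_{\min}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Range}{\operatorname{Range}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Instance-wise rates for variance-reduced RK]{Residual tracking costs at most a factor of four in stepsize: instance-wise rates for the variance-reduced randomized Kaczmarz method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The variance-reduced randomized Kaczmarz method with arbitrary sampling (VRRK-AS), a form of SAGA for least squares, imitates an ideal method that knows the optimal residual. The ideal method converges in mean square exactly for stepsizes below $2/\Gamma$, where $\Gamma$ depends on the matrix and the sampling. For every matrix and every proper sampling, we prove that VRRK-AS converges linearly for all stepsizes below $1/(2\Gamma)$. The constant $1/2$ cannot be increased. The iteration complexity, measured by the coefficient of $\log(1/\varepsilon)$, is at most $1/\pmin+4\Gamma/\sigma_{\min}^2(A)$, where $\pmin$ is the smallest sampling probability. The constant $\Gamma$ never exceeds the smoothness constants of earlier analyses, and with $m$ rows our bound can be better by a factor of order $\sqrt m$. On no instance can any stepsize beat this bound by more than a factor of $17$ if all rows are equally likely to be sampled, or $O(\log^2m)$ in general. The same technique gives an accelerated rate for a momentum variant.
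\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the linear system
\begin{equation}\label{prob}
Ax=b,\qquad A\in\R^{m\times n},\ b\in\R^m,
\end{equation}
which may be inconsistent and rank deficient. The goal is to compute $x^*=A^\dagger b$ while reading only a few rows of $A$ per step. The randomized Kaczmarz (RK) method \cite{SV} does so at a linear rate if \eqref{prob} is consistent. Otherwise it stalls at a distance governed by the residual $r^*=Ax^*-b$ \cite{Needell}.

Xie, Qi and Han \cite{XQH} start from an ideal method, RK$^*$, that subtracts $r^*$ from each sampled residual. They replace $r^*$ by a table of the most recently computed residuals and obtain VRRK-AS, which they identify with SAGA \cite{SAGA} and JacSketch \cite{GRB} applied to least squares. Their main theorem \cite[Theorem 3.2]{XQH} gives the convergence factor $1-\alpha\sigma_{\min}^2(A)$ for sufficiently small stepsizes $\alpha$. This leaves open how large $\alpha$ may really be, and hence how much is lost by not knowing $r^*$. We answer this question for each individual matrix and sampling.

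\subsection{Our contribution}

Let $2/\Gamma$ be the exact stability threshold of RK$^*$; see \eqref{Gamma}.

\begin{itemize}
\item[1.] VRRK-AS converges linearly whenever $\alpha<1/(2\Gamma)$, and its iteration complexity is at most $1/\pmin+4\Gamma/\sigma^2_{\min}(A)$ (Theorem \ref{thm-main}). The sampling probabilities may be unequal and the sampled rows arbitrarily correlated. The admissible stepsizes can exceed, by a factor of order $\sqrt m$, all those that the usual Lyapunov functions for SAGA can certify.
\item[2.] The constant $1/2$ is best possible. Moreover, the complexity bound is tight on \emph{every} instance: within a factor of $17$ for equal probabilities, and within $O(\log^2m)$ in general (Theorem \ref{thm-lower}).
\item[3.] The main tool is an inequality for the residual table that holds however the iterates are generated (Lemma \ref{lem-track}). We use it to obtain an accelerated single-loop method (Theorem \ref{thm-acc}). For uniform sampling of single rows, its complexity improves on \cite[Theorem 4.1]{XQH} by at least a factor of order $\sqrt m$ in the term that depends on the conditioning.
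\end{itemize}

\subsection{Related work}

\subsubsection{Variance-reduced methods}
The closest results are those for SAGA with arbitrary sampling by Qian, Qu and Richt\'arik \cite{QQR} and Hanzely and Richt\'arik \cite{HR}. Let $a_i$ be the $i$-th row and $p_i$ the probability that it lies in the sample $\cI$. For least squares these papers give a complexity of order
\begin{equation}\label{eso}
\max_i\Big\{\frac1{p_i}+\frac{v_i}{p_i\sigma_{\min}^2(A)}\Big\},\quad\text{provided}\quad
\E\Big\|\sum_{i\in\cI}t_ia_i\Big\|_2^2\le\sum_ip_iv_it_i^2\ \ \text{for all }t\in\R^m.
\end{equation}
Rank deficiency is already allowed in \cite{QQR}. The bounds in \cite{GRB,GGS} use the expected smoothness constant $\mathcal L$, recalled in \eqref{expsm}, together with a second constant for the table. Morin and Giselsson \cite{MG} give refined stepsize bounds for single samples. All these guarantees require $\alpha=O(1/\mathcal L)$. We remove this restriction, using the quadratic structure in an essential way.

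\subsubsection{Mean-square stability}
For SGD without variance reduction, the threshold $2/\Gamma$ is due to D\'efossez and Bach \cite{DB} and, for minibatches, to Mulayoff and Michaeli \cite{MM}. We take from them the idea of measuring the second-moment matrix of the error in the Frobenius norm instead of by its trace. Their arguments use that this matrix evolves under a self-adjoint map, a property that is lost once a table is added. We know of no earlier result that ties SAGA to this threshold.

\subsubsection{Momentum acceleration}
Katyusha \cite{AZ} and the method of \cite{Zhou} accelerate SVRG and SAGA, respectively. For least squares, Jain et al.\ \cite{Jain} showed that the acceleration of SGD is governed by a statistical condition number. The form of our momentum step and of its rate comes from their work. Agarwal et al.\ \cite{Agarwal} obtain a corresponding bound for finite systems through leverage scores and nested solvers. Transfer functions, which appear in our last proof, are used for SGD with memory in \cite{Yarotsky}. Solvers that store sketches of $A$, such as \cite{DS}, can be faster, but they are not row-action methods with $O(m+n)$ storage.

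\subsection{Organization}
Section 2 fixes notation. Section 3 states the upper and lower bounds for VRRK-AS, Section 4 treats momentum, and Section 5 concludes. All proofs are in the appendix.

\section{Preliminaries}

\subsection{Notations}
We assume that $A$ has no zero row, since deleting such rows does not change $x^*$. Put $H=A^\top A$ and $\nu=\operatorname{rank}(A)$, and let $\sigma=\sigma_{\min}(A)$ be the smallest nonzero singular value. For matrices, $\langle\cdot,\cdot\rangle$ is the Frobenius inner product, $\circ$ is the entrywise product, and $\preceq$ is the positive semidefinite (PSD) order. We often use Schur's theorem that the entrywise product of PSD matrices is PSD. A symmetric matrix is \emph{supported on} a subspace if its range lies in that subspace.

\subsection{Arbitrary sampling}
Let $\cI,\cI_0,\cI_1,\ldots$ be independent random subsets of $\{1,\dots,m\}$ with common law $\cD$. Set
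\[
p_i=\mathbb P(i\in\cI),\qquad q_{ij}=\mathbb P(i,j\in\cI),\qquad P=\diag(p_i),\qquad \pmin=\min_ip_i.
\]
Our only assumption is that $\cD$ is proper, meaning $\pmin>0$. If $|\cI|=1$ always, we speak of \emph{single-row} sampling. Let $S$ be the diagonal $0$--$1$ matrix that marks $\cI$, and put $\Pi=P^{-1}S$ and $H_\cI=A^\top\Pi A$. The matrices $S_k$ and $\Pi_k$ are formed from $\cI_k$ in the same way. The expected smoothness constant $\mathcal L$ is the least number such that
\begin{equation}\label{expsm}
\E[H_\cI^2]\preceq\mathcal LH.
\end{equation}
Taking $t=P^{-1}Ax$ in \eqref{eso} shows that $\mathcal L\le\max_iv_i/p_i$.

\subsection{The sampling seminorm}
Let $W_{ij}=q_{ij}/(p_ip_j)$ and $C_{ij}=W_{ij}-1$. These are the second-moment and covariance matrices of the diagonal of $\Pi$, so both are PSD. Also $0\le W_{ij}\le1/\max\{p_i,p_j\}$. For $M,N\in\R^{m\times m}$ define
\[
\langle M,N\rangle_\cD=\sum_{i,j}W_{ij}M_{ij}N_{ij},\qquad
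\|M\|_\cD^2=\langle M,M\rangle_\cD=\E\|\Pi^{1/2}M\Pi^{1/2}\|_F^2 .
\]

\section{Variance-reduced RK: A comparison with the ideal method}

\subsection{RK$^*$}
Under arbitrary sampling, the ideal method is
\[
x^0=0,\qquad x^{k+1}=x^k-\alpha A^\top\Pi_k(Ax^k-b-r^*).
\]
Its stability is determined by
\begin{equation}\label{Gamma}
\Gamma:=\max_{X=X^\top,\ AX\ne0}\frac{\|AXA^\top\|_\cD^2}{\|AX\|_F^2}
=\max_{X=X^\top,\ AX\ne0}\frac{\E\Tr(H_\cI XH_\cI X)}{\Tr(XHX)}.
\end{equation}
The maximum is attained at an $X$ supported on $\Range(A^\top)$, because compressing $X$ to this subspace preserves the numerator and does not increase the denominator. The following facts are essentially known \cite{DB,MM}.

\begin{prop}\label{prop-star}
RK$^*$ converges in mean square for all $b$ if and only if $0<\alpha<2/\Gamma$. Moreover, $\|A\|_2^2\le\Gamma\le\mathcal L$. For single-row sampling, $\|A\|_F^2\le\Gamma\le L_{\max}:=\max_i\|a_i\|_2^2/p_i$.
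\end{prop}

\subsection{Residual-tracking control variates}
The next lemma bounds the error $y^k$ of the table by the errors $u^k$ of the residuals that are written into it. No relation between successive vectors $u^k$ is assumed. Given $\theta\in[0,\pmin)$ and an integer $K\ge1$, we write
\[
\rho=1-\theta,\qquad c_\theta=4+\frac{2\theta}{\pmin-\theta},\qquad
[u,v]=\sum_{k=0}^{K-1}\rho^{-k}\,\E[u^k(v^k)^\top]
\]
for sequences $u,v$ of random vectors.

\begin{lemma}\label{lem-track}
Let $u^k\in\R^m$ be any function of $\cI_0,\dots,\cI_{k-1}$, let $y^0$ be deterministic, and define $d^k=u^k-y^k$ and $y^{k+1}=y^k+S_kd^k$. Put $U=[u,u]$, $Y=[y,y]$, $D=[d,d]$ and $T=\frac23(U+Y+D)$. Then $U,Y,D\preceq T$ and
\[
\|T\|_\cD\le c_\theta\|U\|_\cD+\frac{2\|y^0(y^0)^\top\|_\cD}{\pmin-\theta}.
\]
\end{lemma}

The usual analysis of SAGA controls only the diagonal of $Y$. Lemma \ref{lem-track} also controls products of entries that were written at different times, as correlated samplings require.

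\subsection{Variance-reduced RK with arbitrary sampling}
Algorithm \ref{alg} restates the method of \cite{XQH} without change. An iteration costs $O(|\cI_k|n)$ operations, and the storage is $O(m+n)$.

\begin{algorithm}[htpb]
\caption{VRRK-AS \cite{XQH}\label{alg}}
\begin{algorithmic}
\Require $A$, $b$, $\cD$, $\alpha>0$, $x^0=0$, $\bar r^0=-b$, $e^0=A^\top\bar r^0$.
\For{$k=0,1,\ldots$}
\State 1: Draw $\cI_k\sim\cD$ and compute $d_i^k=\langle a_i,x^k\rangle-b_i-\bar r^k_i$ for $i\in\cI_k$.
\State 2: Set $g^k=e^k+A^\top\Pi_kd^k$, \ $\bar r^{k+1}=\bar r^k+S_kd^k$, \ $e^{k+1}=e^k+A^\top S_kd^k$.
\State 3: Set $x^{k+1}=x^k-\alpha g^k$.
\EndFor
\end{algorithmic}
\end{algorithm}

As in \cite{XQH}, we measure the error of both the iterate and the table. For fixed $A$ and $\cD$, the true convergence factor and the best achievable complexity are
\[
\varrho(\alpha)=\sup_b\,\limsup_{k\to\infty}\Big(\E\big[\|x^k-x^*\|_2^2+\|\bar r^k-r^*\|_2^2\big]\Big)^{1/k},\qquad
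k^*=\inf_{\alpha:\,\varrho(\alpha)<1}\frac1{1-\varrho(\alpha)} .
\]

\begin{theorem}\label{thm-main}
Let $A$, $b$ and the proper sampling $\cD$ be arbitrary. If $\alpha>0$ and $\theta\in[0,\pmin)$ satisfy
\[
\gamma:=2-\frac{\theta}{\alpha\sigma^2}-c_\theta\,\alpha\Gamma>0,
\]
then the iterates of Algorithm \ref{alg} obey
\begin{equation}\label{mainbound}
\sum_{k\ge0}(1-\theta)^{-k}\,\E\|x^k-x^*\|_2^2\le
\frac{\sqrt\nu}{\gamma\alpha\sigma^2}\Big(1+\frac{\alpha\sigma\|A\|_2}{\pmin-\theta}\Big)\|x^0-x^*\|_2^2,
\end{equation}
and $\varrho(\alpha)\le1-\theta$. In particular,
\begin{equation}\label{maincor}
\varrho(\alpha)<1\ \text{ if }\ \alpha<\frac1{2\Gamma},\qquad\text{and}\qquad
\varrho(\alpha)\le1-\alpha\sigma^2\ \text{ if }\ \alpha\le\frac1{4\Gamma+\sigma^2/\pmin}.
\end{equation}
\end{theorem}

\begin{remark}
The product $\lambda_{\max}(D)\lambda_{\max}(QP^{-1})$, in the notation of \cite{XQH}, is an upper bound for $\mathcal L$. Every stepsize allowed by \cite[Theorem 3.2]{XQH} is therefore below $1/(2\mathcal L)\le1/(2\Gamma)$. More generally, suppose that $\|x-x^*\|_2^2+\Phi(\bar r-r^*)$, with $\Phi\ge0=\Phi(0)$, is nonincreasing in expectation from every state. Starting from $\bar r=r^*$ gives $\E[(I-\alpha H_\cI)^2]\preceq I$, that is, $\alpha\le2/\mathcal L$. No Lyapunov function of this standard form can certify a larger stepsize. The price of going further is the polynomial prefactor in \eqref{mainbound}, which enters the iteration count only inside the logarithm.
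\end{remark}

\begin{remark}
The gain can be polynomial in $m$. Sample single rows uniformly from
\[
a_1=(m^{1/4},1),\qquad a_2=(m^{1/4},-1),\qquad a_3=\dots=a_m=(1,0),\qquad m\ge3.
\]
Then $H=\diag(m-2+2\sqrt m,\,2)$ and $\sigma^2=2$. For $X=\left(\begin{smallmatrix}x&y\\y&z\end{smallmatrix}\right)$,
\[
\sum_i(a_i^\top Xa_i)^2=2(\sqrt m\,x+z)^2+8\sqrt m\,y^2+(m-2)x^2\le5(mx^2+my^2+2z^2)\le5\|AX\|_F^2 .
\]
Hence $\Gamma\le5m$ and $k^*\le11m$. Testing \eqref{expsm} on the vector $(0,1)$ gives $\mathcal L\ge m^{3/2}$, so the bounds of \cite{XQH,QQR,HR,GRB,GGS,MG} for this sampling are all $\Omega(m^{3/2})$.
\end{remark}

\subsection{Lower bounds on every instance}
Parts (a)--(c) of the next theorem hold for each given pair $(A,\cD)$.

\begin{theorem}\label{thm-lower}
Algorithm \ref{alg} has the following properties.
\begin{itemize}
\item[(a)] For all $\alpha>0$, $\varrho(\alpha)\ge1-\min\{2\alpha\sigma^2,\pmin\}$.
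\item[(b)] If $p_1=\dots=p_m$ and $\varrho(\alpha)<1$, then $\alpha<2/\Gamma$.
\item[(c)] For any proper sampling, $\varrho(\alpha)<1$ implies $\alpha\le288\log_2^2(2m)/\Gamma$.
\item[(d)] For each $c>1/2$ there is a matrix for which $\varrho(c/\Gamma)\ge1$ under uniform single-row sampling.
\end{itemize}
Consequently, when $p_1=\dots=p_m$,
\begin{equation}\label{twosided}
\max\Big\{\frac1{\pmin},\frac{\Gamma}{4\sigma^2}\Big\}\le k^*\le\frac1{\pmin}+\frac{4\Gamma}{\sigma^2}.
\end{equation}
For a general proper sampling, \eqref{twosided} holds with the $4$ on the left replaced by $576\log_2^2(2m)$.
\end{theorem}

\begin{remark}
For equal probabilities, the stepsize limit of VRRK-AS thus lies between one quarter of the limit of RK$^*$ and that limit itself. The lower end is sharp by (d). The upper end is attained when all rows are always sampled, since both methods are then gradient descent.

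For the classical choice $p_i=\|a_i\|_2^2/\|A\|_F^2$, Proposition \ref{prop-star} gives $\Gamma=\|A\|_F^2$. In that case our upper bound has the same order as \eqref{eso}, and the new information is the lower bound. Since $\Gamma\ge\|A\|_F^2$ and $\pmin\le1/m$ for all single-row samplings, no such sampling beats $m+\|A\|_F^2/\sigma^2$ by more than a factor $O(\log^2m)$ on any matrix.
\end{remark}

\section{Accelerating VRRK}

We keep Steps 1 and 2 of Algorithm \ref{alg} and replace Step 3 by
\begin{equation}\label{mom}
x^{k+1}=x^k-\alpha\big(g^k+(\tau-\beta)z^k\big),\qquad z^{k+1}=(1-\beta)z^k+g^k,\qquad z^0=0 .
\end{equation}
This needs one more vector of length $n$. Unlike the accelerated method of \cite{XQH}, it evaluates each sampled row at a single point.

\subsection{Convergence analysis}
The role of the statistical condition number of \cite{Jain} is played by
\[
\widetilde\Gamma:=\max\big\{\|M\|_\cD^2/\|M\|_F^2:\ M=M^\top\ne0\text{ supported on }\Range(A)\big\}.
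\]
This is the constant \eqref{Gamma} of the projector $AA^\dagger$. Hence $1\le\widetilde\Gamma\le1/\pmin$, and $\widetilde\Gamma\le\max_i(AA^\dagger)_{ii}/p_i$ for single-row sampling.

\begin{theorem}\label{thm-acc}
Let the positive parameters in \eqref{mom} satisfy
\[
\alpha\le\frac1{36\Gamma},\qquad\tau\le\frac1{288\widetilde\Gamma},\qquad\beta\le\min\{\tau,\ \pmin,\ \sigma\sqrt{\alpha\tau}\}.
\]
Then, for every $A$, $b$ and proper sampling, $x^k\in\Range(A^\top)$ and
\[
\E\|A(x^k-x^*)\|_2^2\le245\,\beta^{-2}\sqrt{\nu\widetilde\Gamma}\,\Big(1-\frac\beta4\Big)^{2k}\|A(x^0-x^*)\|_2^2 .
\]
With the largest admissible parameters, $1/\beta=O\big(1/\pmin+\sqrt{\Gamma\widetilde\Gamma}/\sigma\big)$.
\end{theorem}

\begin{remark}
For uniform single-row sampling, \cite[Theorem 4.1]{XQH} has complexity of order $m\sqrt{L_{\max}}/\sigma$, and the usual accelerated bound \cite{AZ,Zhou} is $m+\sqrt{mL_{\max}}/\sigma$. Theorem \ref{thm-acc} replaces the factors under the last root by $\widetilde\Gamma\le m$ and $\Gamma\le L_{\max}$. With
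\[
p_i=\tfrac13\big(1/m+\|a_i\|_2^2/\|A\|_F^2+(AA^\dagger)_{ii}/\nu\big)
\]
it gives $O(m+\sqrt\nu\|A\|_F/\sigma)$. This is the headline bound of \cite{Agarwal}, with no polylogarithmic factor multiplying $\log(1/\varepsilon)$. However, this choice assumes that the leverage scores are known, whereas \cite{Agarwal} also estimates them.
\end{remark}

\section{Concluding remarks}

Replacing the optimal residual by a table costs at most a factor of four in the range of stepsizes and a term $1/\pmin$ in the complexity. Both losses occur, and the resulting bound describes VRRK-AS on every instance.

Two questions remain open. We do not know whether the factor $\log^2m$ in Theorem \ref{thm-lower}(c) can be removed. Also, $\Gamma$ is an eigenvalue of a problem on symmetric matrices and may be costly to compute. Any upper bound can be used in its place, but a cheap estimate made during the run would be useful.

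\section{Appendix. Proof of the main results}

We begin with two properties of the sampling seminorm. For a sequence $u$, write $|u|=\|[u,u]\|_\cD^{1/2}$.

\begin{lemma}\label{lem-basic}
{\rm(i)} If $0\preceq M\preceq N$, then $\|M\|_F\le\|M\|_\cD\le\|N\|_\cD$. \ {\rm(ii)} $\|[u,v]\|_\cD\le|u|\,|v|$.
\end{lemma}

\begin{proof}
(i) Both $\|M\|_\cD^2-\|M\|_F^2=\langle C\circ M,M\rangle$ and $\|N\|_\cD^2-\|M\|_\cD^2=\langle W\circ(N-M),N+M\rangle$ are inner products of PSD matrices.

(ii) The first $K$ samples have finitely many outcomes. Listing the suitably weighted values of $u^k$ and $v^k$ as columns gives matrices $B_1,B_2$ with $[u,u]=B_1B_1^\top$, $[v,v]=B_2B_2^\top$ and $[u,v]=B_1B_2^\top$. For $E_i=\Pi^{1/2}B_i$,
\[
\|E_1E_2^\top\|_F^2=\langle E_1^\top E_1,E_2^\top E_2\rangle\le\|E_1E_1^\top\|_F\|E_2E_2^\top\|_F .
\]
Take the expectation over $\Pi$ and apply the Cauchy--Schwarz inequality.
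\end{proof}

We also use the following identity, valid for any sequence of matrices $M_k$:
\begin{equation}\label{tele}
\sum_{k<K}\rho^{-k}(M_{k+1}-M_k)=\rho^{1-K}M_K-\rho M_0-\theta\sum_{k<K}\rho^{-k}M_k .
\end{equation}

\subsection{Proof of Proposition \ref{prop-star} and Lemma \ref{lem-track}}

\begin{proof}[Proof of Proposition \ref{prop-star}]
The second moment of $x^k-x^*$ evolves under the map $\mathcal M(X)=\E[(I-\alpha H_\cI)X(I-\alpha H_\cI)]$ on symmetric matrices supported on $\Range(A^\top)$. The possible initial moments span this space, so convergence for all $b$ means that $\mathcal M$ has spectral radius below one. The map is self-adjoint and preserves the PSD cone. Splitting $X$ into its positive and negative parts gives $|\langle X,\mathcal MX\rangle|\le\langle|X|,\mathcal M|X|\rangle$, so the spectral radius is the largest eigenvalue. The first claim now follows from
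\[
\langle X,\mathcal MX\rangle=\|X\|_F^2-2\alpha\|AX\|_F^2+\alpha^2\|AXA^\top\|_\cD^2 .
\]
Next, $\E\Tr(H_\cI XH_\cI X)\le\E\|H_\cI X\|_F^2\le\mathcal L\Tr(XHX)$, so $\Gamma\le\mathcal L$. Taking $X=vv^\top$ for a top eigenvector $v$ of $H$ and using Jensen's inequality gives $\Gamma\ge\|A\|_2^2$. For single-row sampling, $\E H_\cI^2=\sum_i\|a_i\|_2^2a_ia_i^\top/p_i\preceq L_{\max}H$. In this case $X=I$ gives $\Gamma\|A\|_F^2\ge\sum_i\|a_i\|_2^4/p_i\ge\|A\|_F^4$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-track}]
From $u^k=y^k+d^k$ we get $U\preceq2(Y+D)$, which is the inequality $U\preceq T$. The same argument applies to $Y$ and $D$.

Let $\pi_{ij}=p_i+p_j-q_{ij}$. This is the probability that $\cI$ contains $i$ or $j$, so $\pi_{ij}\ge\max\{p_i,p_j\}$. Conditionally on $\cI_0,\dots,\cI_{k-1}$, the mean of $y_i^{k+1}y_j^{k+1}-y_i^ky_j^k$ is
\[
p_jy_i^kd_j^k+p_iy_j^kd_i^k+q_{ij}d_i^kd_j^k=p_ju_i^kd_j^k+p_iu_j^kd_i^k-\pi_{ij}d_i^kd_j^k .
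\]
Put $V=[u,d]$, so that $Y=U+D-V-V^\top$. Taking expectations and summing with \eqref{tele} gives
\[
(\pi_{ij}-\theta)D_{ij}+\rho^{1-K}\E[y^K_iy^K_j]=(p_j-\theta)V_{ij}+(p_i-\theta)V_{ji}+\theta U_{ij}+\rho\,y_i^0y_j^0 .
\]
Dividing by $\pi_{ij}-\theta$, we obtain
\begin{equation}\label{key}
D+B=\Theta\circ V+(\Theta\circ V)^\top+R,
\end{equation}
where
\[
B_{ij}=\frac{\rho^{1-K}\E[y^K_iy^K_j]}{\pi_{ij}-\theta},\qquad
\Theta_{ij}=\frac{p_j-\theta}{\pi_{ij}-\theta}\in[0,1],\qquad
\|R\|_\cD\le\epsilon:=\frac{\theta|u|^2+\|y^0(y^0)^\top\|_\cD}{\pmin-\theta}.
\]
The matrix with entries $1-\pi_{ij}=\E[(1-S_{ii})(1-S_{jj})]$ is PSD, and
\[
(\pi_{ij}-\theta)^{-1}=\sum_{t\ge0}\rho^{-t-1}(1-\pi_{ij})^t .
\]
Hence $B\succeq0$ by Schur's theorem.

The seminorm $\|\cdot\|_\cD$ is invariant under transposition and does not increase when entries shrink in absolute value. Lemma \ref{lem-basic} and \eqref{key} therefore yield $|d|^2\le\|D+B\|_\cD\le2|u||d|+\epsilon$. Thus $|d|\le|u|+(|u|^2+\epsilon)^{1/2}$, and so
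\[
|u||d|\le2|u|^2+\epsilon/2 .
\]
Finally, $\frac34T=U+D-\frac12(V+V^\top)$. With $\Theta'_{ij}=\Theta_{ij}-\frac12\in[-\frac12,\frac12]$, identity \eqref{key} becomes
\[
\tfrac34T+B=U+\Theta'\circ V+(\Theta'\circ V)^\top+R .
\]
Lemma \ref{lem-basic} now gives $\frac34\|T\|_\cD\le|u|^2+|u||d|+\epsilon\le3|u|^2+\frac32\epsilon$. Hence $\|T\|_\cD\le4|u|^2+2\epsilon$, which is the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm-main}}
From now on, let
\[
\delta^k=x^k-x^*,\qquad u^k=A\delta^k,\qquad y^k=\bar r^k-r^*,\qquad d^k=u^k-y^k,\qquad\eta^k=(\Pi_k-I)d^k .
\]
Lemma \ref{lem-track} applies to these sequences, and $y^0=u^0$. Since $e^k=A^\top\bar r^k$ and $A^\top r^*=0$,
\begin{equation}\label{noise}
g^k=A^\top(u^k+\eta^k),\qquad\E[\eta^k\mid\cI_0,\dots,\cI_{k-1}]=0,\qquad\E[\eta^k(\eta^k)^\top]=C\circ\E[d^k(d^k)^\top].
\end{equation}
In particular, $\delta^k\in\Range(A^\top)$ for all $k$.

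\begin{proof}[Proof of Theorem \ref{thm-main}]
Let $X_k=\E[\delta^k(\delta^k)^\top]$ and $X=[\delta,\delta]$, so that $U=AXA^\top$. By \eqref{noise} and \eqref{tele},
\[
\rho^{1-K}X_K+\alpha(HX+XH)-\theta X=\rho X_0+\alpha^2A^\top(U+C\circ D)A .
\]
Here $U+C\circ D\preceq T+C\circ T=W\circ T$. Take the inner product with $X\succeq0$, drop the term $\langle X_K,X\rangle\ge0$, and use $\|X\|_F\le\|AX\|_F/\sigma$. This gives
\[
\Big(2\alpha-\frac\theta{\sigma^2}\Big)\|AX\|_F^2\le\frac{\|\delta^0\|_2^2}{\sigma}\|AX\|_F+\alpha^2\|U\|_\cD\|T\|_\cD .
\]
By \eqref{Gamma}, $\|U\|_\cD\le\sqrt\Gamma\|AX\|_F$ and $\|y^0(y^0)^\top\|_\cD\le\sqrt\Gamma\|A\|_2\|\delta^0\|_2^2$. Inserting Lemma \ref{lem-track}, we get
\[
\gamma\alpha\|AX\|_F\le\Big(\frac1\sigma+\frac{2\alpha^2\Gamma\|A\|_2}{\pmin-\theta}\Big)\|\delta^0\|_2^2 .
\]
Now $2\alpha\Gamma<1$ because $\gamma>0$, and $\Tr X\le\sqrt\nu\|AX\|_F/\sigma$. Letting $K\to\infty$ proves \eqref{mainbound}. The quantity $\|Y\|_F\le\|T\|_\cD$ is also bounded uniformly in $K$, so $\varrho(\alpha)\le1-\theta$.

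If $\alpha<1/(2\Gamma)$, then $\gamma>0$ for all small $\theta>0$. For the second part of \eqref{maincor}, take $\theta=\alpha\sigma^2<\pmin$. Then $\gamma=1-c_\theta\alpha\Gamma$ decreases in $\alpha$, so it suffices to consider $\alpha=(4\Gamma+\sigma^2/\pmin)^{-1}$. There $c_\theta\Gamma=4\Gamma+\sigma^2/(2\pmin)<1/\alpha$, so $\gamma>0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm-lower}}
Let $G=\alpha AA^\top$. By \eqref{noise}, the state $\xi^k=(u^k,y^k)\in\mathcal Z:=\Range(A)\times\R^m$ satisfies
\begin{equation}\label{state}
\xi^{k+1}=(I-L)\xi^k+E\eta^k,\qquad d^k=J\xi^k,
\end{equation}
where
\[
L=\begin{pmatrix}G&0\\-P&P\end{pmatrix},\qquad E=\begin{pmatrix}-G\\P\end{pmatrix},\qquad J=\begin{pmatrix}I&-I\end{pmatrix}.
\]
Suppose that $\varrho(\alpha)<1$. Since $\E\delta^k=(I-\alpha H)^k\delta^0$, we have $\|G\|_2<2$, so the eigenvalues of $L$ on $\mathcal Z$ lie in $(0,2)$. For $h\in\{0,1\}$ and symmetric $\Sigma$ supported on $\mathcal Z$, put
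\[
\mathcal A_h\Sigma=L\Sigma+\Sigma L^\top-hL\Sigma L^\top .
\]
The inverses $\mathcal A_1^{-1}M=\sum_{t\ge0}(I-L)^tM(I-L^\top)^t$ and $\mathcal A_0^{-1}M=\int_0^\infty e^{-tL}Me^{-tL^\top}dt$ preserve the PSD order and positive definiteness on $\mathcal Z$. On symmetric $m\times m$ matrices, define
\[
\mathcal F_h(N)=J\,\mathcal A_h^{-1}(ENE^\top)\,J^\top,\qquad\mathcal K_h(M)=\mathcal F_h(C\circ M).
\]

\begin{lemma}\label{lem-loop}
If $\varrho(\alpha)<1$, then $\mathcal K_0$ and $\mathcal K_1$ have spectral radius less than one.
\end{lemma}

\begin{proof}
Let $\|\xi\|_*=(\sum_k\E\|\xi^k\|_2^2)^{1/2}$ for the recursion \eqref{state} started at $\xi\in\mathcal Z$. We first show that this is always finite. By hypothesis it is finite at $(u,u)$ for all $u\in\Range(A)$. That state moves deterministically to $(u-Gu,u)$. By linearity, $\|\cdot\|_*$ is finite at $(Gu,0)$. It is therefore a norm on $\Range(A)\times\{0\}$, and $\|(u,0)\|_*\le c_0\|u\|_2$ for some $c_0$.

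One step from $(0,y)$ leads to $(G(\Pi_0-I)y,0)+(0,(I-S_0)y)$. Let $\tilde y^k=(I-S_{k-1})\cdots(I-S_0)y$. The trajectory from $(0,y)$ is then the sum of the sequence $(0,\tilde y^k)$ and, for each $t\ge0$, a trajectory started at time $t+1$ from $(G(\Pi_t-I)\tilde y^t,0)$. Since $\E\|\tilde y^t\|_2^2\le(1-\pmin)^t\|y\|_2^2$, Minkowski's inequality gives $\|(0,y)\|_*<\infty$.

Now sum $\E[\xi^k(\xi^k)^\top]$ over all $k$ and over starting points forming an orthonormal basis of $\mathcal Z$. The sum $\Sigma$ is positive definite on $\mathcal Z$. With $M_0=J\Sigma J^\top$ and the projector $I_{\mathcal Z}$, it satisfies
\[
\mathcal A_0\Sigma\succeq\mathcal A_1\Sigma=I_{\mathcal Z}+E(C\circ M_0)E^\top .
\]
Apply $\mathcal A_h^{-1}$ and note that $J$ maps $\mathcal Z$ onto $\R^m$. We obtain $M_0\succ0$ and $\mathcal K_h(M_0)\preceq c_1M_0$ for some $c_1\in(0,1)$. The map $\mathcal K_h$ preserves the PSD order, and every symmetric matrix lies between two multiples of $M_0$. Hence $\mathcal K_h^t\to0$.
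\end{proof}

\begin{lemma}\label{lem-equal}
Let $P=pI$ and $\varrho(\alpha)<1$. Define
\[
\kappa(\lambda,\mu)=\frac{\lambda\mu}{\lambda+\mu-\lambda\mu},\quad
\ell(\lambda)=\frac{\lambda}{p+\lambda-p\lambda},\quad
F(\lambda,\mu)=\frac{p+(\ell(\lambda)+\ell(\mu))(p+\kappa(\lambda,\mu))}{2-p},
\]
with $\kappa(0,0)=0$. In an orthonormal eigenbasis of $G$ with eigenvalues $\lambda_a$, the map $\mathcal F_1$ multiplies entry $(a,b)$ by $F(\lambda_a,\lambda_b)$. Moreover, $F>\kappa\ge0$, and
\begin{equation}\label{variational}
\|M\|_\cD^2-\|M\|_F^2<\langle M,\mathcal F_1^{-1}M\rangle\qquad\text{for all symmetric }M\ne0 .
\end{equation}
\end{lemma}

\begin{proof}
Write $\mathcal A_1^{-1}(ENE^\top)=\left(\begin{smallmatrix}U&Z\\Z^\top&Y\end{smallmatrix}\right)$ and $V=U-Z$, so that $\mathcal F_1(N)=U-Z-Z^\top+Y$. The three blocks of the defining equation read
\begin{gather*}
U=(I-G)U(I-G)+GNG,\qquad Z=(I-G)\big((1-p)Z+pU\big)-pGN,\\
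(2-p)\mathcal F_1(N)=V+V^\top+pN .
\end{gather*}
With $\kappa=\kappa(\lambda_a,\lambda_b)$, the first gives $U_{ab}=\kappa N_{ab}$. The second then gives $V_{ab}=\ell(\lambda_a)(p+\kappa)N_{ab}$, and the third gives the formula for $F$.

We have $(1-\lambda)\kappa(\lambda,\mu)\le\lambda$, which is equivalent to $\ell(\lambda)(p+\kappa)\ge\kappa$. Hence $F\ge(p+2\kappa)/(2-p)>\kappa$. In particular, $\mathcal F_1$ is self-adjoint and positive definite for the Frobenius inner product. So $\mathcal K_1$ is similar to the self-adjoint map $N\mapsto\mathcal F_1^{1/2}(C\circ\mathcal F_1^{1/2}N)$, whose eigenvalues are below one by Lemma \ref{lem-loop}. Setting $M=\mathcal F_1^{1/2}N$ gives \eqref{variational}.
\end{proof}

For unequal probabilities this symmetry is lost, but $\mathcal K_0$ remains close to a self-adjoint map. Let $\Omega_{ij}=\max\{W_{ij},1\}$ and $\|M\|_\Omega^2=\sum_{i,j}\Omega_{ij}M_{ij}^2$.

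\begin{lemma}\label{lem-near}
Let $\varrho(\alpha)<1$. On the Hilbert space of symmetric matrices with norm $\|\cdot\|_\Omega$, there is a self-adjoint map $\mathcal S$ with $g:=\|\mathcal S\|\ge\alpha\Gamma/2$ and $\|\mathcal K_0-\mathcal S\|\le3(1+\sqrt g)$.
\end{lemma}

\begin{proof}
We use the bounds $|C_{ij}|\le\Omega_{ij}\le1/\max\{p_i,p_j\}$ and $0\le\Omega_{ij}-C_{ij}\le2$. In an eigenbasis of $G$, let $\mathcal H$ multiply entry $(a,b)$ by $\lambda_a\lambda_b/(\lambda_a+\lambda_b)\in[0,1]$, read as zero if $\lambda_a\lambda_b=0$. Put $\mathcal S(M)=\mathcal H(\Omega\circ M)$.

Regard $\mathcal H^{1/2}$ as a map from the Frobenius norm to the $\Omega$-norm. Its adjoint is $M\mapsto\mathcal H^{1/2}(\Omega\circ M)$. Hence $\mathcal S$ is self-adjoint, and $g$ is the least constant with $\|\mathcal H^{1/2}M\|_\Omega^2\le g\|M\|_F^2$ for all $M$. For $X$ supported on $\Range(A^\top)$, the singular value decomposition gives
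\begin{equation}\label{svd}
\sum_{\lambda_a,\lambda_b>0}\Big(\frac1{\lambda_a}+\frac1{\lambda_b}\Big)(AXA^\top)_{ab}^2=\frac2\alpha\|AX\|_F^2 .
\end{equation}
Thus $\|AXA^\top\|_\cD^2\le\|AXA^\top\|_\Omega^2\le(2g/\alpha)\|AX\|_F^2$, and $g\ge\alpha\Gamma/2$.

Fix $M$ with $\|M\|_\Omega=1$ and let $N=C\circ M$. Then $N=\Omega\circ M'$ with $\|M'\|_\Omega\le1$, so $\langle N,\mathcal HN\rangle\le g$. The blocks $U,Z,Y$ of $\mathcal A_0^{-1}(ENE^\top)$ satisfy
\[
U=\mathcal HN,\qquad GZ+ZP=(U-GN)P,\qquad PY+YP=PZ+Z^\top P+PNP .
\]
The first equation gives $\|U-\mathcal SM\|_\Omega\le\sqrt g\,\|(\Omega-C)\circ M\|_F\le2\sqrt g$.

By the second, the $j$-th column of $Z$ is $Z_j=p_j(G+p_jI)^{-1}(U_j-GN_j)$. We have $\Omega_{ij}\le1/p_j$ and $p_j/(\lambda+p_j)^2\le1/(4\lambda)$, and $U$ is supported on $\Range(G)$. Therefore
\[
\|Z\|_\Omega\le\Big(\sum_j\frac{\|Z_j\|_2^2}{p_j}\Big)^{1/2}
\le\Big(\frac14\Tr(UG^\dagger U)\Big)^{1/2}+\Big(\sum_{i,j}p_jN_{ij}^2\Big)^{1/2}\le\sqrt{g/8}+1 .
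\]
The last step uses $\Tr(UG^\dagger U)=\frac12\langle N,\mathcal HN\rangle$ and $p_jC_{ij}^2\le\Omega_{ij}$.

By the third equation,
\[
(\mathcal K_0M-U)_{ij}=\frac{p_ip_jC_{ij}M_{ij}-p_jZ_{ij}-p_iZ_{ji}}{p_i+p_j},
\]
so $\|\mathcal K_0M-U\|_\Omega\le\frac12+2\|Z\|_\Omega$. Adding these estimates proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-lower}]
(a) From $\E\delta^k=(I-\alpha H)^k\delta^0$ we get $\varrho(\alpha)\ge(1-\alpha\sigma^2)^2\ge1-2\alpha\sigma^2$. Next choose $i$ with $p_i=\pmin$ and take $b=Aa_i$, so that $y_i^0=-\|a_i\|_2^2\ne0$. With probability $(1-\pmin)^k$, row $i$ is not sampled in the first $k$ steps, and then $y^k_i=y_i^0$. Hence $\varrho(\alpha)\ge1-\pmin$.

(b) Apply \eqref{variational} to $M=AXA^\top$, where $X$ is a maximizer in \eqref{Gamma} supported on $\Range(A^\top)$. For $\lambda,\mu>0$ we have $1+1/F<1+1/\kappa=1/\lambda+1/\mu$. By \eqref{svd}, $\|M\|_\cD^2<(2/\alpha)\|AX\|_F^2$, that is, $\Gamma<2/\alpha$.

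(c) We use the Schur-form argument for nearly Hermitian matrices, which goes back to Kahan \cite{Kahan}. Let $\epsilon=3(1+\sqrt g)$ and $j=\lceil2\log_2m\rceil$. The space in Lemma \ref{lem-near} has dimension at most $2^j$. In a suitable orthonormal basis of its complexification, $\mathcal K_0$ is upper triangular. Its diagonal entries have modulus below one by Lemma \ref{lem-loop}. Its strictly upper triangular part equals that of $\mathcal K_0-\mathcal K_0^*$, a matrix of norm at most $2\epsilon$.

Repeated halving of the index set splits this triangular part into at most $j$ pieces. Each piece consists of submatrices of $\mathcal K_0-\mathcal K_0^*$ with disjoint rows and disjoint columns, so it has norm at most $2\epsilon$. Therefore
\[
g\le\|\mathcal K_0\|+\epsilon\le1+3(2j+1)(1+\sqrt g).
\]
It follows that $\sqrt g\le6j+4\le12\log_2(2m)$. Since $\alpha\Gamma\le2g$, this proves (c).

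(d) Take $n=1$, $a_1=1$, $a_i=(m-1)^{-1/2}$ for $i\ge2$, and $p=1/m$. Then $H=2$ and $\Gamma=\frac m2\sum_ia_i^4=m^2/(2m-2)$. For $\alpha=c/\Gamma$, the only nonzero eigenvalue of $G$ is $\lambda=2\alpha$, and $m\lambda\to4c$ as $m\to\infty$.

Suppose that $\varrho(\alpha)<1$. Let $N=\diag(1,0,\dots,0)$ and $M=\mathcal F_1(N)$. The first coordinate vector has squared projection $1/2$ on $\Range(A)$, so
\[
M_{11}=\langle N,\mathcal F_1N\rangle=\tfrac14\big(F(0,0)+2F(0,\lambda)+F(\lambda,\lambda)\big)>0 .
\]
Let $F_{\max}$ be the largest of these three values of $F$. Then $\|M\|_F^2\le F_{\max}M_{11}$ and $\|M\|_\cD^2\ge mM_{11}^2$. Thus \eqref{variational} forces $mM_{11}<1+F_{\max}$. On the other hand, $\ell(\lambda)\to4c/(1+4c)$ and $m\kappa(\lambda,\lambda)\to2c$. The explicit formulas therefore give $F_{\max}\to0$ and
\[
mM_{11}\to\frac12+\frac{2c(1+c)}{1+4c}=1+\frac{4c^2-1}{2(1+4c)}>1 .
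\]
This is a contradiction for all large $m$.

The upper bound in \eqref{twosided} follows from \eqref{maincor}. The lower bounds follow from (a) combined with (b) or (c).
\end{proof}

\subsection{Proof of Theorem \ref{thm-acc}}
Let $\rho=(1-\beta/4)^2$, so that $\theta\le\beta/2\le\pmin/2$ and $c_\theta\le6$. Relations \eqref{noise} and Lemma \ref{lem-track} remain valid for \eqref{mom}, and $x^k,z^k\in\Range(A^\top)$ by induction. Every nonzero eigenvalue $\lambda$ of $G$ satisfies $\beta^2/\tau\le\lambda\le1/36$, and $\beta\le\tau\le1/288$.

Consider the component along such an eigenvector. Use the generating series $\hat u=\sum_ku^k\zeta^{-k}$, define $\hat\eta$ likewise, and put $s=\zeta-1$. Eliminating $z^k$ from \eqref{mom} gives
\[
s\hat u-\zeta u^0=-\lambda\,\frac{s+\tau}{s+\beta}\,(\hat u+\hat\eta).
\]
With $\chi(\zeta)=s(s+\beta)+\lambda(s+\tau)$, this becomes $\hat u=fu^0-(\phi+\psi)\hat\eta$, where
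\begin{equation}\label{transfer}
\phi=\frac{\lambda}{s+\lambda+\beta},\qquad\psi=\frac{\lambda\tau}{\chi}(1-\phi),\qquad
f=\frac{\zeta(s+\beta)}{\chi}=\frac\zeta s(1-\phi-\psi).
\end{equation}
For series $f=\sum_tf_t\zeta^{-t}$ and $f'=\sum_tf'_t\zeta^{-t}$, let $\langle f,f'\rangle_\rho=\sum_t\rho^{-t}f_tf'_t$. If all poles of $f$ lie inside the circle $|\zeta|=\sqrt\rho$, then $\|f\|_\rho^2$ is the mean of $|f|^2$ on this circle.

\begin{lemma}\label{lem-scalar}
For nonzero eigenvalues $\lambda,\mu$ of $G$,
\[
0\le\langle\phi(\lambda),\phi(\mu)\rangle_\rho\le\frac{2\lambda\mu}{\lambda+\mu},\qquad
\|\psi(\lambda)\|_\rho^2\le8\tau,\qquad\|f(\lambda)\|_\rho\le\frac9\beta .
\]
\end{lemma}

\begin{proof}
The first inner product is a geometric series with sum $\lambda\mu/(\rho-(1-\lambda-\beta)(1-\mu-\beta))$. Its denominator is at least $\max\{\lambda,\mu\}$.

Next, $\chi(\zeta)=\zeta^2-(2-\beta-\lambda)\zeta+\chi_0$ with $\chi_0=1-\beta-\lambda+\lambda\tau>0$. We have
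\[
\rho-\chi_0\ge\lambda(1-\tau)\ge\frac89\lambda,\qquad
\chi(\sqrt\rho)=\lambda\tau-\frac{\lambda\beta}4-\frac{3\beta^2}{16}\ge\frac9{16}\lambda\tau,\qquad
\chi(-\sqrt\rho)\ge\rho+\chi_0 .
\]
By the Schur--Cohn test for quadratics, both roots of $\chi$ lie inside the circle. The variance formula for a second-order recursion then gives
\[
\|1/\chi\|_\rho^2=\frac{\rho+\chi_0}{(\rho-\chi_0)\,\chi(\sqrt\rho)\,\chi(-\sqrt\rho)}\le\frac2{\lambda^2\tau}.
\]
On the circle, $|s+\lambda+\beta|\ge\lambda$, so $|1-\phi|\le2$. Also $|s|\ge\beta/4$ there. Now \eqref{transfer} yields $\|\psi\|_\rho^2\le8\tau$ and $\|f\|_\rho\le(4/\beta)(2+\sqrt{8\tau})\le9/\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-acc}]
Let $U,D,T$ be as in Lemma \ref{lem-track}, and put $N=W\circ T\succeq C\circ D$. Extend the coefficients $f_t,\phi_t,\psi_t$ by zero at $\lambda=0$. Then
\[
u^k=f_k(G)u^0-\sum_{t=1}^k(\phi_t+\psi_t)(G)\,\eta^{k-t}.
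\]
The vectors $\eta^k$ are centered and uncorrelated by \eqref{noise}. Hence $U\preceq U_f+2U_\phi+2U_\psi$, where
\[
U_f=\sum_t\rho^{-t}f_t(G)u^0(u^0)^\top f_t(G),\qquad U_\phi=\sum_t\rho^{-t}\phi_t(G)N\phi_t(G),
\]
and $U_\psi$ is defined like $U_\phi$.

We claim that $\|U_\phi\|_\cD$ and $\|U_\psi\|_\cD$ are at most $\|T\|_\cD/36$. Work in an eigenbasis of $G$, with $a,b$ running over the nonzero eigenvalues. Set $w_{ab}=2\lambda_a\lambda_b/(\lambda_a+\lambda_b)$ in the case of $\phi$, and $w_{ab}=8\tau$ in the case of $\psi$. In both cases,
\begin{equation}\label{gain}
\|M\|_\cD^2\le\frac1{36}\sum_{a,b}\frac{M_{ab}^2}{w_{ab}}\qquad\text{for symmetric $M$ supported on }\Range(A).
\end{equation}
For $\phi$ this follows from \eqref{Gamma}, \eqref{svd} and $\alpha\Gamma\le1/36$. For $\psi$ it follows from $8\tau\widetilde\Gamma\le1/36$.

Let $\Xi=\sum_{a,b}w_{ab}N_{ab}^2$. Applying \eqref{gain} to $M_{ab}=w_{ab}N_{ab}$ gives
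\[
\Xi=\langle M,T\rangle_\cD\le(\Xi/36)^{1/2}\|T\|_\cD,
\]
so $\Xi\le\|T\|_\cD^2/36$. By Lemma \ref{lem-scalar}, entry $(a,b)$ of $U_\phi$, respectively $U_\psi$, has modulus at most $w_{ab}|N_{ab}|$. A second application of \eqref{gain} bounds the squared seminorm of this matrix by $\Xi/36$, which proves the claim.

Lemmas \ref{lem-basic} and \ref{lem-track} now give
\[
\|U\|_\cD\le\|U_f\|_\cD+\frac19\Big(6\|U\|_\cD+\frac4\beta\|u^0(u^0)^\top\|_\cD\Big).
\]
A PSD matrix $M$ supported on $\Range(A)$ satisfies $\nu^{-1/2}\Tr M\le\|M\|_\cD\le\widetilde\Gamma^{1/2}\Tr M$. Also $\Tr U_f\le81\beta^{-2}\|u^0\|_2^2$ by Lemma \ref{lem-scalar}. Therefore, for every $K$,
\[
\sum_{k<K}\rho^{-k}\,\E\|u^k\|_2^2=\Tr U\le\sqrt{\nu\widetilde\Gamma}\Big(\frac{243}{\beta^2}+\frac4{3\beta}\Big)\|u^0\|_2^2
\le245\,\beta^{-2}\sqrt{\nu\widetilde\Gamma}\,\|u^0\|_2^2 .
\]
This implies the stated estimate. The bound on $1/\beta$ follows from $\widetilde\Gamma\le1/\pmin$.
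\end{proof}

\end{document}
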